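# On the breakpoints of the k-norm related projectors along a line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we count the breakpoints of the metric projectors over the vector k-norm ball, its dual ball and the epigraph of the k-norm when the argument moves along a line in $\mathbb R^n$. The worst-case number is $\Theta(kn)$ for the dual ball if $1\le k\le n-1$, and $\Theta(n^2)$ for the ball and the epigraph if $2\le k\le n-1$. It is $\Theta(n)$ in the remaining cases. Thus, for $k<n$, the Moreau-Yosida regularization of the k-norm can have $\Omega(kn)$ pieces on a line, although the norm itself has only $O(k^{1/3}n)$. We then turn to the three Ky Fan k-norm related sets of real $m\times n$ matrices, $m\ge n$. We prove that the projection of a line is analytic outside $O(k(n-k+1)n^4)$ points, and that $\Omega(n^3)$ such points can occur for each of these sets except the spectral norm ball. In particular, the projection of a line onto the nuclear norm ball can change its rank $\Omega(n^3)$ times.

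**Key Words:** metric projector, the vector k-norm function, Ky Fan k-norm, breakpoints, parametric optimization

**AMS subject classifications:** 90C31, 90C25, 52C45, 15A18

## 1 Introduction

In this paper, we ask how many times the projectors associated with the k-norm can change their formula along a straight line. For $1\le k\le n$, let $\|z\|_{(k)}$ be the sum of the $k$ largest of $|z_1|,\dots,|z_n|$. For $r>0$, let

$$\mathcal B_*:=\{z\mid \|z\|_\infty\le r,\ \|z\|_1\le kr\},\quad \mathcal B:=\{z\mid \|z\|_{(k)}\le r\},\quad \mathcal K:=\{(s,z)\mid \|z\|_{(k)}\le s\}.$$

Replacing $z$ by the vector $\sigma(Z)$ of singular values of $Z\in\mathbb R^{m\times n}$, $m\ge n$, gives the Ky Fan k-norm related sets $\widehat{\mathcal B}_*$, $\widehat{\mathcal B}$ and $\widehat{\mathcal K}$.

Wu, Ding, Sun and Toh [15] computed the projectors over $\mathcal B_*$, $\mathcal B$ and $\mathcal K$ and studied their differentiability, as a step towards proximal point algorithms for the matrix sets. Faster methods for projecting a single point have been found since [11, 12]. An exact line search in such an algorithm, a projected gradient search and a homotopy method, however, all involve the projection of a whole line.

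For a closed convex set $C$ with metric projector $\Pi_C$ and an affine map $t\mapsto x(t)$, we call $t\mapsto\Pi_C(x(t))$ a *projection path*. A *breakpoint* is a value of $t$ at which the path is not real analytic. If $C$ is polyhedral, this is a point where the velocity of the path jumps. Let $N(C)$ be the supremum of the number of breakpoints over all lines. By scaling, it does not depend on $r$. We prove the following bounds, in which all implied constants are absolute.

| Set | Range of $k$ | $N$ for vectors | $N$ for matrices |
|---|---|---|---|
| dual ball | $1\le k\le n-1$ | $\Theta(kn)$ | $\Omega(n^3)$ and $O(k(n-k+1)n^4)$ |
| ball, epigraph | $2\le k\le n-1$ | $\Theta(n^2)$ | $\Omega(n^3)$ and $O(k(n-k+1)n^4)$ |
| epigraph | $k=1,n$ | $\Theta(n)$ | $\Omega(n^3)$ and $O(n^5)$ |
| ball | $k=1$ | $2n$ | $2n$ |

The table covers all cases, since the balls with $k=1,n$ are the dual balls with $k=n,1$.

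The closest earlier results concern the extreme values of $k$. Van den Berg [13] showed that a line projects onto at most $4n-1$ faces of a weighted $\ell_1$-ball. Gupta, Mortagy and Pokutta [5] obtained linear bounds for the simplex and the cube. Our results show that the growth becomes quadratic for the ball and the epigraph as soon as $k=2$, while it stays linear for the dual ball when $k$ is fixed.

For matrices, finiteness follows from semialgebraicity, as it does for the transition points of parametric semidefinite programs [6]. Direct elimination does not give a polynomial bound, because already the sum of all singular values leads to an equation of degree $2^n$. We show instead that an affine combination of $t$ and the singular values along a line has $O(n^4)$ isolated zeros.

The closest result of this kind is due to Binyamini, Kiro, Logunov, Novikov and Zakharov [2]. They give a polynomial bound for sums of radicals of polynomials, and a linear one for square roots of positive quadratics. See also the preprint [1] on Abelian integrals. Like [2], we use the Wronskian form of Rolle's theorem [14, 8], but our partial Wronskians do not reduce to rational functions. We control them through Frenet curvatures, following an idea of Novikov and Yakovenko [10].

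Section 2 puts the three projectors in a common form. Section 3 settles the vector case. Section 4 proves the estimate on zeros, which is applied to the matrix case in Section 5. Section 6 lists some questions that remain open.

**Notation.** We write $[n]:=\{1,\dots,n\}$ and $a_+:=\max\{a,0\}$. For a symmetric matrix $A$, $A_+$ is its positive semidefinite part. The vector $|x|^\downarrow$ lists the $|x_i|$ in non-increasing order, and $S_j$ is the sum of its first $j$ components. The sign vector of $x$ is $\operatorname{sgn}(x)$, and "$\circ$" is the componentwise product.

## 2 Preliminaries

This section restates the optimality conditions used in [15] in a form that covers the three sets at once. Put $s:=r$ for the two balls, and let $\varepsilon:=0$ for $\mathcal B$ and $\varepsilon:=1$ for $\mathcal K$. Given a point $(s,x)$ and numbers $\theta\ge0$ and $\lambda>0$, define

$$u_i:=\min\{(|x_i|-\theta)_+,\lambda\},\qquad F(c):=\sum_{i=1}^n(|x_i|-c)_+ .$$

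We call $(\theta,\lambda)$ a *threshold pair* if

$$\sum_i u_i\le k\lambda,\qquad \theta\Big(k\lambda-\sum_iu_i\Big)=0,\tag{1}$$

and

$$\lambda=r\ \ \text{for }\mathcal B_*,\qquad F(\theta+\lambda)+k\theta=s+\varepsilon\lambda\ \ \text{for }\mathcal B\text{ and }\mathcal K.\tag{2}$$

**Lemma 2.1** *A threshold pair exists at every point in the case of $\mathcal B_*$, and at every point outside the set in the cases of $\mathcal B$ and $\mathcal K$. For any threshold pair, let $z:=x-\operatorname{sgn}(x)\circ u$. Then the projections onto $\mathcal B_*$, $\mathcal B$ and $\mathcal K$ are $\operatorname{sgn}(x)\circ u$, $z$ and $(s+\lambda,z)$, respectively. In the last two cases, $\|z\|_{(k)}=s+\varepsilon\lambda$.*

**Proof.** System (1) is the KKT system for projecting $x$ onto the dual ball of radius $\lambda$. By the Moreau decomposition, $z$ is then the proximal point of $x$ for $\lambda\|\cdot\|_{(k)}$, and

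$$\lambda\|z\|_{(k)}=\langle x-z,z\rangle=\theta\sum_iu_i+\lambda F(\theta+\lambda)=\lambda\big(k\theta+F(\theta+\lambda)\big).$$

At an exterior point, the KKT conditions for $\mathcal B$ and $\mathcal K$ say that $z$ is this proximal point for some $\lambda>0$ with $\|z\|_{(k)}=s+\varepsilon\lambda$. This is (2). □

Note that $\lambda=\langle x-z,z\rangle/r$ for $\mathcal B$. Hence in all three cases $u$ and $\lambda$ are unique and continuous in $(s,x)$, and $\lambda$ is analytic along a line wherever the path is. Both $u_i$ and $|z_i|$ are non-decreasing functions of $|x_i|$ for a given pair.

**Lemma 2.2** *Suppose that there is a threshold pair with $\theta>0$. Then it can be chosen so that $p:=\#\{i\mid |x_i|>\theta+\lambda\}$ and $q:=\#\{i\mid |x_i|>\theta\}$ satisfy $p<k\le q$. Such a pair is the unique solution of*

$$(q-p)\theta+(k-p)\lambda=S_q-S_p,\qquad (k-p)\theta-(p+\varepsilon)\lambda=s-S_p,\tag{3}$$

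*where the second equation is replaced by $\lambda=r$ for $\mathcal B_*$. If no $|x_i|$ equals $\theta$ or $\theta+\lambda$, then the projector is affine near the given point.*

**Proof.** From $\sum_iu_i=k\lambda$ we get $p\le k\le q$. If $p=k$, increase $\theta$ until $\theta+\lambda=|x|^\downarrow_k$. This changes neither $u$ nor $F(\theta+\lambda)+k\theta$, and it makes $p<k$. The equations in (1) and (2) now read as (3), which is nonsingular. Under the last assumption, the solution of (3) remains a threshold pair, with the same index sets, at all nearby points. □

**Lemma 2.3** *The set of points $(s,x)$ with $x=|x|^\downarrow$ is covered by $O(k(n-k+1))$ regions, each defined within this set by at most six affine inequalities, on each of which the projector is affine. So is $\lambda$, where it is defined.*

**Proof.** For $0\le p<k\le q\le n$, let $\theta$ and $\lambda$ be the affine functions given by (3). They form a threshold pair, and $u$ is affine, on the region

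$$\theta\ge0,\quad\lambda>0,\quad x_p\ge\theta+\lambda\ge x_{p+1},\quad x_q\ge\theta\ge x_{q+1},$$

where inequalities involving $x_0$ or $x_{n+1}$ are omitted.

A pair with $\theta=0$ has $p\le k$, and $\lambda$ equals $r$ or $(S_p-s)/(p+\varepsilon)$. Here $p\ge1$ for $\mathcal B$, since $F(\lambda)=r$. The corresponding region is given by $\lambda>0$, $x_p\ge\lambda\ge x_{p+1}$ and $p\lambda+S_n-S_p\le k\lambda$. For $\mathcal B$ and $\mathcal K$, add the region $S_k\le s$. These regions cover the set by Lemmas 2.1 and 2.2. □

We also record a fact that holds for both vectors and matrices. The polar of the epigraph for $k=1$ is the negative of the epigraph for $k=n$. By the Moreau decomposition, these two cones have the same value of $N$.

## 3 Projection paths over the vector k-norm related sets

### 3.1 Upper bounds

**Proposition 3.1** *For $1\le k\le n$,*

$$N(\mathcal B_*)\le(4n+1)(4k+2)+2n\quad\text{and}\quad N(\mathcal B),\,N(\mathcal K)\le(4n+2)^2+2 .$$

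*If $k=n$, then $N(\mathcal B_*)=2n$ and $N(\mathcal B),N(\mathcal K)\le4n+2$.*

**Proof.** Fix a line. Let $\mathcal Y$ be the family of the $2n$ affine functions $\pm x_i(t)$, and let $F_t(c):=\sum_{y\in\mathcal Y}(y(t)-c)_+$. This agrees with $F(c)$ for $c\ge0$.

First let $k=n$. Then $\mathcal B_*$ is a cube, and the claim about it is clear. For $\mathcal B$ and $\mathcal K$ we may take $\theta=0$ and

$$\lambda(t)=\min\{\lambda\ge0\mid F_t(\lambda)\le s(t)+\varepsilon\lambda\},$$

which is convex in $t$ (cf. [13] for the ball). Hence the $2n+1$ sets $\{t\mid y(t)\ge\lambda(t)\}$, $y\in\mathcal Y$, and $\{t\mid\lambda(t)=0\}$ are intervals. Away from their endpoints, $\lambda$ and the path are locally affine.

Now let $k$ be arbitrary. For $\mathcal B$ and $\mathcal K$, at most two breakpoints come from points of the set itself. On the open set where $\sum_iu_i<k\lambda$, we have $\theta=0$, and the path coincides with the one for $k=n$. By Lemma 2.2, every other breakpoint has a threshold pair which, with $\omega:=\theta+\lambda$, satisfies

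$$F_t(\theta)-F_t(\omega)=k(\omega-\theta)\tag{4}$$

and one of the $4n+1$ conditions $\theta=0$, $\theta=y(t)$ or $\omega=y(t)$, $y\in\mathcal Y$. Fix one condition, and let $Z$ be the set of all $t$ at which such a pair exists. We cover $Z$ by closed intervals as follows.

*Case 1: the set is $\mathcal B_*$.* Since $\omega-\theta=r$, both thresholds are affine in $t$. By (4), at most $k$ of the functions $y-\omega$ are positive at a point of $Z$. If $y-\omega$ changes sign between two points of $Z$, it is positive at one of them. Thus $Z$ is covered by $2k+1$ intervals on which all $(y-\omega)_+$ are affine.

*Case 2: the set is $\mathcal B$ or $\mathcal K$, and $\omega$ is prescribed.* Divide $\mathbb R$ into at most $2n+1$ intervals on which all $(y-\omega)_+$ are affine. On each of them, (2) determines $\theta$ as an affine function.

*Case 3: the set is $\mathcal B$ or $\mathcal K$, and $\theta$ is prescribed.* Divide $\mathbb R$ into at most $2n+1$ intervals on which all $(y-\theta)_+$ are affine. Given (4), equation (2) is equivalent to $F_t(\theta)+k\theta=s+(k+\varepsilon)(\omega-\theta)$. This determines $\omega$ as an affine function on each interval.

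Take any of these intervals, and let $J$ be its subinterval where $0\le\theta<\omega$. Then $Z\cap J$ is the solution set of (4) in $J$. One of the two sums in (4) has only affine terms, and the other has only convex terms. Hence $Z\cap J$ either has at most two points, or is an interval on which every term is affine. In the second case $\lambda$ and

$$\operatorname{sgn}(x_i)u_i=(x_i-\theta)_+-(x_i-\omega)_+-(-x_i-\theta)_++(-x_i-\omega)_+$$

are affine on $Z\cap J$. In both cases $Z\cap J$ contains at most two breakpoints. Summing over the intervals and the conditions gives the bounds. □

### 3.2 Lower bounds

Our examples make a threshold oscillate across a cluster of nearly equal components.

**Lemma 3.1** *Let $C$ be one of the three sets. Suppose that $l$ components of a line are identically equal to $c>0$, and denote their common value of $u_i$ by $u_c$. Let $t_0<\dots<t_\nu$. If $C$ is $\mathcal B$ or $\mathcal K$, assume that the line stays outside $C$ on $[t_0,t_\nu]$. If either $u_c$ or $\lambda-u_c$ alternates between zero and positive values at the points $t_i$, then $N(C)\ge(l-1)\nu$.*

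**Proof.** In the first case, replace the $l$ components by $c-j\delta$, $j=0,\dots,l-1$, and let $v_j$ be the corresponding components of $u$. In the second case, replace them by $c+j\delta$ and let $v_j$ be $\lambda$ minus the corresponding component of $u$. In the second case we also increase $s$ by $\delta l(l-1)/2$ for $\mathcal B$ and $\mathcal K$.

At the points $t_i$ where the value was zero, the old threshold pair remains valid and all $v_j$ vanish. For small $\delta>0$, all $v_j$ are positive at the other $t_i$, and the assumption on $[t_0,t_\nu]$ still holds.

In each interval $[t_{i-1},t_i]$, each $v_j$ with $j\ge1$ therefore has a zero $t^*_j$ in the closure of $\{v_j>0\}$. Since $v_j$ is nonnegative and piecewise affine, $t_j^*$ is a breakpoint. Whenever $v_j>0$ and $j'<j$, we have $v_{j'}\ge\min\{\delta,\lambda\}$. By continuity, $v_{j'}(t_j^*)>0$. Thus the points $t_j^*$ are distinct, and the choice $j'=0$ shows that they lie in the open interval. □

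**Proposition 3.2** *The following bounds hold.*

(i) *If $1\le k\le n-1$, then $N(\mathcal B_*)\ge2k(n-k-1)$.*

(ii) *If $2\le k\le n-1$, then $N(\mathcal B),N(\mathcal K)\ge2\lfloor(n-k)/2\rfloor^2$.*

(iii) *If $6\le k\le n-1$ and $b:=\lfloor(k-2)/4\rfloor$, then $N(C)\ge(k-b-1)(2b-1)$ for all three sets.*

**Proof.** (i) Take $r=1$, the $k$ components $4(t-j)$, $j\in[k]$, and $n-k$ components equal to $c=1$. At $t=\frac12,\frac32,\dots,k+\frac12$, the pair $(1,1)$ is a threshold pair, so $u_c=0$. At $t\in[k]$ one moving component vanishes. There, $u_c=0$ would give $\theta>0$ and $\sum_iu_i\le k-1$, contrary to (1). Apply Lemma 3.1 with $\nu=2k$.

(ii) Let $b:=\lfloor(n-k)/2\rfloor+1$, $M>(k+1)b^2$ and $e_j(t):=M^j(t-j+1)$ for $j\in[b]$. Choose $c$ larger than all $|e_j|$ on $[1,b]$. Take the $b$ components $c+e_j(t)$, then $k-2$ components equal to $2c$, and let the remaining $l\ge b$ components equal $c$. Put $s:=2c(k-2)+2c$. On $[1,b]$ we have $\|x\|_{(k)}\ge s+\max_je_j>s$.

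Suppose that $u_c=0$ at $t=j\in[b]$. Then $\theta\ge c$, and (1) gives $k\lambda\le(k-1)\lambda+\sum_{i\ne j}(e_i)_+$. Hence $\lambda\le b^2M^{j-1}<M^j/(k+1)$. On the other hand,

$$s+\lambda\ge\|z\|_{(k)}\ge\|x\|_{(k)}-k\lambda\ge s+M^j-k\lambda,$$

which is a contradiction. So $u_c>0$ at $t=1,\dots,b$.

Between $j$ and $j+1$ there is a time at which the two largest $e_i$ are equal. Suppose that $u_c>0$ at this time. Then $\theta<c$, and by (1) the $k$ largest components cannot all have $u_i=\lambda$. By monotonicity, the two tied components have $u_i<\lambda$, and thus $z_i=\theta$. Hence $\|z\|_{(k)}\le2c(k-2)+2\theta<s$, contrary to Lemma 2.1. Apply Lemma 3.1 with $\nu=2b-2$.

(iii) Take the components $x_j:=2(4^{-j}t-1)$, $j\in[b]$, and $l:=k-b$ components equal to $c=1$. Add one component $H-\sum_{j\le b}x_j$ and $n-k-1$ zeros. The constant $H$ is so large that the added component is at least $1$ on $[4,2\cdot4^b]$. On this interval $x_j\ge-2$, so

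$$H+l\le\|x\|_1\le H+l+4b\quad\text{and}\quad\|x\|_{(k)}\ge\|x\|_1-1 .$$

Put $r:=1$ for $\mathcal B_*$. For $\mathcal B$ and $\mathcal K$, put $s:=H+l-2$, which is less than $\|x\|_{(k)}$.

At $t=4^j$, exactly $k$ components are nonzero, and they have modulus at least $1$. A threshold pair is given by $\theta=0$ together with $\lambda=1$ for $\mathcal B_*$, or $\lambda=(\|x\|_1-s)/(k+\varepsilon)\in(0,1]$ for the other sets. So $u_c=\lambda$. At $t=2\cdot4^j$, there are $k+1$ components of modulus at least $1$, so (1) forces $u_c<\lambda$. Apply Lemma 3.1 with $\nu=2b-1$. □

**Theorem 3.1** *If $1\le k\le n-1$, then $N(\mathcal B_*)=\Theta(kn)$. If $2\le k\le n-1$, then $N(\mathcal B)$ and $N(\mathcal K)$ are $\Theta(n^2)$. In all other cases these numbers are $\Theta(n)$.*

**Proof.** For the first two claims, combine Proposition 3.1 with parts (i) and (ii) of Proposition 3.2 when $k\le n/2$, and with part (iii) when $k>n/2$.

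The remaining balls are the cube and the $\ell_1$-ball, which are already covered. For the two remaining cones, the upper bound follows from Proposition 3.1 and polarity. For the lower bound, let $k=1$, fix $x$ with distinct positive components, and vary $s$. The projection has the form $(\bar s,(\min\{x_i,\bar s\})_i)$, where $\bar s$ increases continuously from $0$ to $\infty$. This gives $n$ breakpoints. □

**Corollary 3.1** *Let $1\le k\le n-1$. On a line, the Moreau-Yosida regularization $\min_z\{\|z\|_{(k)}+\frac12\|z-x\|^2\}$ has $\Theta(kn)$ quadratic pieces in the worst case, whereas $\|x\|_{(k)}$ has $O(k^{1/3}n)$ affine pieces.*

**Proof.** The gradient of the regularization is $\Pi_{\mathcal B_*}$ with $r=1$, which gives the upper bound. Breakpoints of a piecewise affine path persist under small perturbations of the line. So we may assume that an extremal line passes between cells of the projector only transversally, through relative interiors of facets.

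At a facet with normal $v$, the jump of the Jacobian is symmetric and vanishes on $v^\perp$, so it equals $\beta vv^T$. At a breakpoint $\beta\ne0$, and the second derivative along the line jumps by $\beta\langle v,\dot x\rangle^2\ne0$.

The norm is the sum of the $k$ largest of $2n$ affine functions. Its breakpoints are vertices of the $k$-level of $2n$ lines, and there are $O(k^{1/3}n)$ of these by Dey's theorem [4]. □

## 4 Zeros of linear combinations of singular values

Let $X(t)$ be a line in $\mathbb R^{m\times n}$. Let $\mu_1(z),\dots,\mu_d(z)$, $d\le2n$, be the roots in $y$ of the square-free part of $\det(y^2I-X(z)^TX(z))$. These algebraic functions of $z\in\mathbb C$ are locally bounded, are $O(|z|)$ at infinity, and are real for real $z$. Their discriminant $\Delta:=\prod_{i<j}(\mu_i-\mu_j)^2$ is a nonzero polynomial of degree at most $D:=4n^2$. Define

$$\gamma:=(1,z,\mu_1,\dots,\mu_d),\qquad w_j:=\Delta^{j-1}\,\gamma\wedge\gamma'\wedge\dots\wedge\gamma^{(j-1)},\qquad g_j:=w_j^Tw_j .$$

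Here $w_j$ is identified with its vector of Plücker coordinates, and no complex conjugation is used. Analytic continuation along a loop only permutes the coordinates of $\gamma$, so $g_j$ is single-valued.

**Lemma 4.1** *The branches of $w_j$ are locally bounded and are $O(|z|^{(j-1)D+1})$ at infinity. Consequently, $g_j$ is a real polynomial of degree at most $2(j-1)D+2$.*

**Proof.** Let $z_0$ be a zero of $\Delta$. Let the permutation of the roots around $z_0$ have cycles of lengths $l_i$, and put $e:=\sum_i(l_i-1)$. Two roots in a cycle of length $l$ differ by $O(|z-z_0|^{1/l})$. Hence $\Delta=O(|z-z_0|^e)$.

Write $\gamma=\gamma_0+\gamma_1$, where $\gamma_0$ is obtained by averaging the coordinates over each cycle. Then $\gamma_0$ is holomorphic at $z_0$, and $\gamma_1$ takes values in a fixed subspace of dimension $e$. By Cauchy's estimates, $\gamma_1^{(i)}=O(|z-z_0|^{-i})$. A nonzero term in the expansion of the wedge product has at most $e$ factors from $\gamma_1$, so it is $O(|z-z_0|^{-e(j-1)})$. Thus $w_j$ is bounded near $z_0$.

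At infinity, $\gamma=O(|z|)$, and its derivatives are bounded by Cauchy's estimates. □

Let $\rho\le d+2$ be the largest $j$ with $g_j\not\equiv0$, and let $T$ be the set of real zeros of $\Delta g_\rho$. Then $|T|=O(n^3)$. On $\mathbb R\setminus T$, the real vectors $\gamma,\dots,\gamma^{(\rho-1)}$ are independent, and $\gamma^{(\rho)}$ lies in their span. The Gram-Schmidt process gives an analytic orthonormal frame $e_1,\dots,e_\rho$ satisfying the Frenet equations

$$e_j'=-\kappa_{j-1}e_{j-1}+\kappa_je_{j+1},\qquad\kappa_0=\kappa_\rho=0,\quad\kappa_1,\dots,\kappa_{\rho-1}>0.\tag{5}$$

The next lemma adapts Bernstein's inequality for rational functions (cf. [3]) to a multivalued matrix function.

**Lemma 4.2** *For $1\le j<\rho$, we have $\int_{\mathbb R\setminus T}\kappa_j\,dt\le\pi((j-1)D+1)$.*

**Proof.** Define the matrix $R(z)$ by

$$a^TRb=\frac{2\,(w_j\wedge a)^T(w_j\wedge b)}{g_j}-a^Tb\qquad\text{for all vectors }a,b.$$

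On $\mathbb R\setminus T$ it is the reflection $I-2\sum_{i\le j}e_ie_i^T$. Continuation along a loop conjugates $R$ by a permutation matrix, so the spectral norm $\|R(z)\|$ is single-valued. Let $B(z):=\prod_\zeta(z-\zeta)/(z-\bar\zeta)$, where $\zeta$ runs over the zeros of $g_j$ in the upper half-plane, with multiplicity. There are at most $(j-1)D+1$ factors.

By Lemma 4.1, $g_jR$ is locally bounded and has polynomial growth. Hence $\Phi:=\log\|BR\|$ is locally bounded above in the upper half-plane. It is subharmonic outside a finite set, and so extends subharmonically across that set. It has boundary value $0$ on $\mathbb R\setminus T$, and grows at most logarithmically at the points of $T$ and at infinity. For $\eta>0$, the maximum principle therefore gives

$$\Phi(z)\le\eta\operatorname{Re}\Big[(-\mathrm iz)^{1/2}+\sum_{t\in T}(-\mathrm i(z-t))^{-1/2}\Big].$$

Letting $\eta\downarrow0$, we obtain $\|BR\|\le1$.

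Fix $t\in\mathbb R\setminus T$ and put $v:=(e_j-\mathrm ie_{j+1})/\sqrt2$. By (5), $R'(t)=-2\kappa_j(e_je_{j+1}^T+e_{j+1}e_j^T)$. As $y\downarrow0$, it follows that

$$R(t+\mathrm iy)v=(1+2\kappa_jy)R(t)v+O(y^2),\qquad|B(t+\mathrm iy)|=1-2y\sum_\zeta\frac{\operatorname{Im}\zeta}{|t-\zeta|^2}+O(y^2).$$

Thus $\kappa_j(t)\le\sum_\zeta\operatorname{Im}\zeta/|t-\zeta|^2$. Each summand has integral $\pi$. □

The following estimate is a variant of the theorem of [10]. We include a short proof.

**Lemma 4.3** *Let $J$ be a component of $\mathbb R\setminus T$, and let $f=\langle c,\gamma\rangle\not\equiv0$ on $J$ for a real vector $c$. Then $f$ has at most $\rho+\frac2\pi\sum_{j<\rho}\int_J\kappa_j\,dt$ zeros in $J$.*

**Proof.** Let $Z(\cdot)$ count distinct zeros in $J$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_\rho$, and put $f_i:=\langle\xi_i,\gamma\rangle$. Let $W_j$ and $V_j$ be the Wronskians of $(f_1,\dots,f_j)$ and $(f_1,\dots,f_j,f)$, with $W_0=1$ and $V_0=f$. Almost surely no $W_j$ vanishes identically. Moreover, $V_\rho\equiv0$, and Jacobi's identity gives

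$$W_jV_{j-1}'-W_j'V_{j-1}=W_{j-1}V_j .$$

Let $l$ be the first index with $V_l\equiv0$. Then $V_{l-1}$ is a nonzero constant multiple of $W_l$. For $j<l$, apply Rolle's theorem to $V_{j-1}/W_j$ on the intervals where $W_j\neq0$. A common zero of $V_{j-1}$ and $W_j$ is also a zero of $W_{j-1}V_j$. Hence $Z(V_{j-1})\le1+Z(W_j)+Z(W_{j-1})+Z(V_j)$. As in [14, 8], summation yields

$$Z(f)\le\rho+2\sum_{j=1}^\rho Z(W_j).\tag{6}$$

The zeros of $W_j$ are those of $G_j:=\det(\langle\xi_a,e_b\rangle)_{a,b\le j}$. By (5), $G_\rho$ is constant. For $j<\rho$ we have $G_j'=\kappa_j\widetilde G_j$, where $\widetilde G_j$ is obtained by replacing $e_j$ with $e_{j+1}$. For fixed $t$, conditionally on the first $j-1$ columns, $G_j$ and $\widetilde G_j$ are independent centered Gaussians with equal variances. Their ratio is thus a standard Cauchy variable, and

$$\Pr\big(|G_j(t)|<\eta|G_j'(t)|\big)\le2\eta\kappa_j(t)/\pi .$$

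Near each zero of $G_j$, the set $\{t\mid|G_j|<\eta|G_j'|\}$ has measure at least $(2-o(1))\eta$ as $\eta\downarrow0$. Fatou's lemma now gives $\mathbb E\,Z(W_j)\le\frac1\pi\int_J\kappa_j\,dt$. Take expectations in (6). □

**Theorem 4.1** *For every line $X(t)$ in $\mathbb R^{m\times n}$, $m\ge n$, there is a set $T$ of $O(n^3)$ points with the following properties. On each component of $\mathbb R\setminus T$, the rank is constant and the singular values are analytic with constant multiplicities. Any real combination $\alpha+\beta t+\sum_ic_i\sigma_i(X(t))$ has $O(n^4)$ zeros in total on the components where it does not vanish identically.*

**Proof.** On each component the $\mu_i$ are distinct and analytic, and each of the functions $\pm\sigma_i$ coincides with one of them. This proves the first assertion and allows us to use Lemma 4.3. By Lemma 4.2, the total number of zeros is at most $\rho(|T|+1)+2\sum_{j<\rho}((j-1)D+1)=O(n^4)$. □

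## 5 Projection paths over the Ky Fan k-norm related sets

By von Neumann's trace inequality (cf. [9]), the projection onto any of the three matrix sets keeps the singular vectors and applies the vector projector to the singular values. Nevertheless, the matrix paths can have many more breakpoints than the vector paths.

### 5.1 A model path

Let $\lambda_0>0$ and $\tau\ge0$. For a symmetric matrix $A$, the equation

$$\operatorname{tr}(A-\vartheta I)_+=\lambda_0+\tau\vartheta\tag{7}$$

has a unique solution $\vartheta=\vartheta(A)$, which depends continuously on $A$. Put $Y(A):=(A-\vartheta I)_+$.

**Lemma 5.1** *Let $\tau\ge0$, $b\ge2$ and $d\ge5b+2$. There exist $\lambda_0>0$ and a line $A(t)$ of symmetric $d\times d$ matrices with constant trace such that $\vartheta(A(t))>0$ on $[1,2]$ and the following holds. At no fewer than $b(b^2-1)$ points of $(1,2)$, $Y(A(t))$ is not analytic and its rank is not locally constant.*

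**Proof.** Zero rows and columns do not affect a positive $\vartheta$, so let $d=5b+2$. Put

$$Q:=\begin{pmatrix}1&t\\t&-1\end{pmatrix},\qquad h:=\sqrt{1+t^2}.$$

The eigenvalues of $Q$ are $\pm h$, and the eigenprojector for $h$ is $P:=(I+Q/h)/2$. Choose $\alpha_i,\beta_j\in(0,\frac12)$, $i,j\in[b]$, so that the $b^2$ sums $c_{ij}:=\alpha_i+\beta_j$ are distinct. Let $\lambda_0:=1+\sum_i\alpha_i$.

Let $A^\circ(t)$ be the symmetric matrix with the diagonal blocks

$$I+(1+\tau)Q-\eta^2w_0\operatorname{Diag}(1,-1),\qquad Q+\alpha_iI\ \ (i\in[b]),\qquad-\beta_j\ \ (j\in[b]).$$

Its only off-diagonal blocks are constant vectors $\eta v_{ij}\in\mathbb R^2$, and their transposes, which join the block $Q+\alpha_iI$ to the scalar $-\beta_j$. Here $w_0:=\frac12\sum\|v_{ij}\|^2$.

For $\eta=0$ and $t\in[1,2]$, the eigenvalues $1+(1+\tau)h$ and $h+\alpha_i$ exceed $h$, and all others are negative. Recall that if a group $\mathcal I$ of eigenvalues $y_i$ is separated from the rest, then a perturbation $\eta V$ changes their sum by

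$$\eta\sum_{i\in\mathcal I}V_{ii}+\eta^2\sum_{i\in\mathcal I,\,j\notin\mathcal I}\frac{V_{ij}^2}{y_i-y_j}+O(\eta^3),$$

where $V$ is written in an orthonormal eigenbasis [7, Chapter II]. Treating the first block directly, we obtain

$$\operatorname{tr}(A^\circ-hI)_+-\lambda_0-\tau h=\eta^2\Big(\sum_{i,j}\frac{v_{ij}^TPv_{ij}}{h+c_{ij}}-\frac{w_0}h\Big)+O(\eta^3).\tag{8}$$

Take each $v_{ij}$ along the first or the second coordinate axis. Then $v_{ij}^TPv_{ij}=\|v_{ij}\|^2(h\pm1)/(2h)$, and the coefficient of $\eta^2$ in (8) equals

$$\frac1h\sum_{i,j}\frac{w_{ij}}{h+c_{ij}},\qquad w_{ij}:=\tfrac12\|v_{ij}\|^2(\pm1-c_{ij}).$$

Since $0<c_{ij}<1$, the $w_{ij}$ can be any real numbers. Cauchy matrices are nonsingular, so we can make this coefficient alternate in sign at $b^2$ prescribed points of $(1,2)$. Fix $\eta>0$ so small that the left side of (8) alternates at these points as well.

Now let $A:=\operatorname{Diag}(A^\circ,Q-\delta I,Q-2\delta I,\dots,Q-b\delta I)$. For $\delta=0$ the new blocks do not change $\operatorname{tr}(A-hI)_+$. By (7) and monotonicity, $\vartheta(A)-h$ then alternates in sign at the prescribed points. For small $\delta>0$, it is therefore alternately positive and less than $-b\delta$. Since $\vartheta=h$ when $\eta=\delta=0$, we may also assume that on $[1,2]$ we have $\vartheta>0$ and exactly $b+1$ eigenvalues of $A^\circ$ exceed $\vartheta$.

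The $l$-th new block of $Y$ is $(h-l\delta-\vartheta)_+P$. Between two consecutive prescribed points, it vanishes near one end and is nonzero at the other. The maximal interval of vanishing that starts at the former end terminates at a point where $Y$ is not analytic. At that point $h-\vartheta=l\delta$, so different $l$ give different points. The rank of $Y$ equals $b+1+\#\{l\in[b]\mid h-\vartheta>l\delta\}$, which is not locally constant at any of them. □

### 5.2 The number of breakpoints

**Theorem 5.1** *Let $m\ge n$ and $1\le k\le n$, and let $\widehat C$ be one of $\widehat{\mathcal B}_*$, $\widehat{\mathcal B}$ and $\widehat{\mathcal K}$. If $\widehat C$ is the spectral norm ball, then $N(\widehat C)=2n$. Otherwise,*

$$N(\widehat C)=\Omega(n^3)\quad\text{and}\quad N(\widehat C)=O\big(k(n-k+1)n^4\big).$$

*For the nuclear norm ball, there is a line along which the rank of the projection changes $\Omega(n^3)$ times.*

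**Proof.** *The upper bound.* Apply Theorem 4.1 to each affine function in Lemma 2.3, evaluated at $(s(t),\sigma(X(t)))$. After $O(k(n-k+1)n^4)$ points are removed, each of these functions is positive, negative or zero throughout each remaining interval. On such an interval, $(s,\sigma)$ stays in one region of Lemma 2.3, so its projection is analytic.

The projected matrix is $X\sum_i(\bar\sigma_i/\sigma_i)E_i$. Here $\sigma_i$ runs over the distinct nonzero singular values, $\bar\sigma_i$ is the projected value, and $E_i$ is the corresponding eigenprojector of $X^TX$. Since the multiplicities are constant, this matrix is analytic.

*The lower bound.* The ball with $k=n$ is the dual ball with $k=1$, and the epigraph with $k=n$ reduces to $k=1$ by polarity. So assume that $k\le n-1$, and that $k\ge2$ for $\widehat{\mathcal B}$. By appending zero rows, we may also assume that $m=n$.

Put $\tau:=0$ for $\widehat{\mathcal B}_*$ and $\tau:=1/(k-1+\varepsilon)$ otherwise. Take $A(t)$ from Lemma 5.1 with $d:=\max\{n-k+1,k+1\}$ and $b:=\lfloor(d-2)/5\rfloor$. Let $y_i$ be its eigenvalues, and let $\lambda:=\lambda_0+\tau\vartheta=\operatorname{tr}Y>0$. Then $(y_i-\vartheta)_+\le\lambda$ for all $i$. For $\widehat{\mathcal B}_*$ take $r:=\lambda_0$. Below, $t\in[1,2]$ and $H$ is a large constant.

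*Case 1: $d=n-k+1$.* Let $X:=\operatorname{Diag}(2HI_{k-1},\,HI+A)$ and $\theta:=H+\vartheta$. The values $u_i$ are the eigenvalues of $U:=\operatorname{Diag}(\lambda I_{k-1},Y)$, and

$$F(\theta+\lambda)+k\theta=(2k-1)H+\vartheta-(k-1)\lambda .$$

*Case 2: $d=k+1$.* Let $X:=\operatorname{Diag}(HI-A,\,0)$ and $\theta:=H-\vartheta-\lambda$. The values $u_i$ are the eigenvalues of $U:=\operatorname{Diag}(\lambda I-Y,0)$. Since $F(\theta+\lambda)=\sum_i(\vartheta-y_i)_+=\lambda+(k+1)\vartheta-\operatorname{tr}A$, we have

$$F(\theta+\lambda)+k\theta=kH-\operatorname{tr}A+\vartheta-(k-1)\lambda .$$

In both cases $X$ is positive semidefinite, $\theta>0$ and $\operatorname{tr}U=k\lambda$, so (1) holds. For the ball and the epigraph, $\vartheta-(k-1+\varepsilon)\lambda=-\lambda_0/\tau$ is constant. Hence (2) holds with a constant $s>0$.

The projected matrix is therefore $U$ or $X-U$. Since $Y$ is a linear function of $U$, the path has at least $b(b^2-1)=\Omega(n^3)$ breakpoints. For the nuclear norm ball, Case 1 applies with $k=1$, and the projection is $Y$ itself.

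*The spectral norm ball.* By Rellich's theorem [7, Chapter II], $X^TX=\sum_{i=1}^n\nu_iE_i$ with eigenvalues $\nu_i$ and rank-one projectors $E_i$ that are analytic on $\mathbb R$. The path $X\sum_i\min\{1,r/\sqrt{\nu_i}\}E_i$ is analytic except where some $\nu_i\not\equiv r^2$ takes the value $r^2$. The product of $\nu_i-r^2$ over these $i$ is, up to sign, a coefficient of the characteristic polynomial of $X^TX-r^2I$. It is thus a nonzero polynomial in $t$ of degree at most $2n$. Diagonal matrices attain $2n$ breakpoints. □

## 6 Conclusions

We have determined the worst-case order of the number of breakpoints for the three vector k-norm related projectors, for every $k$. For the Ky Fan k-norm related sets other than the spectral norm ball, we have shown that this number is polynomial in $n$ and at least cubic, but we have not determined its order. Three questions are left open.

i) The left side of (8) shows that a combination as in Theorem 4.1 can have $\Omega(n^2)$ isolated zeros, while our upper bound is $O(n^4)$. If the bounds in that theorem, including the one on $|T|$, could be reduced to $O(n^2)$, then the order for the nuclear norm ball would be exactly $n^3$.

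ii) Our lower bounds use tight clusters of components or singular values. It would be useful to know how many breakpoints survive a small random perturbation of the line.

iii) For the ball of the weighted k-norm proposed in [15], the projector has exponentially many affine pieces on sorted vectors in general. Lemma 2.3 is then unavailable, and our argument gives no polynomial bound for the corresponding matrix paths.
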